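# Conformal Matrix Completion with Unknown Sampling Weights at the Known-Weights Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformal inference gives joint confidence regions for missing entries of an arbitrary matrix, provided the probability of observing each entry is known. When these probabilities are estimated, existing guarantees lose the full estimation error, which is large because each user rates few items. We show that this loss can be avoided. Suppose the log-odds of observation are given by an unknown bounded, well-conditioned, low-rank $n\times n$ matrix, with about $d\ge C\log n$ observations per row. We give a polynomial-time method whose simultaneous coverage for $K$ entries in a column is $1-\alpha+O(1/(nd))$, the same order of accuracy as with known weights. The method refits the sampling model after multiplying its residuals by random complex numbers with mean one and vanishing higher moments. For additive user and item effects, a second method has coverage at least $1-\alpha$ with no error term and no conditions on the effects or the sparsity.

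*Keywords:* bias correction; incidental parameters; simultaneous inference.

## 1 Introduction

### 1.1 Unknown Sampling Weights in Group Recommender Systems

A platform suggesting the next title for a book club would like to bound the ratings that all members would give it. Liang, Xie, Tong and Sesia [1], extending work of Gui, Barber and Ma [2], showed how to do this by conformal inference. Their guarantee holds for any rating matrix and any completion algorithm. It relies on the randomness in which entries are observed, and the sampling weights governing that process must be known.

In practice they are not. Suppose one member reviews everything she reads, while another reviews only crime novels. The recorded prediction errors then misrepresent the errors on unrated books, and the correction must be learned from each reader's short history. With about $d$ ratings per user, one cannot expect to learn a weight to relative accuracy better than $d^{-1/2}$.

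Existing guarantees subtract an average error of this kind from the coverage level. With known weights and $n$ users, by contrast, the coverage error is of order $1/(nd)$, the inverse of the total number of ratings. We ask whether that accuracy survives when the weights are unknown.

### 1.2 Preview of Our Contributions

#### 1.2.1 Known-Weights Accuracy for Low-Rank Sampling Models

We study the low-rank logistic model that both [1] and [2] use to estimate the weights. If its factors are well conditioned and $d\ge C\log n$, our method has coverage error $O(1/(nd))$ for every rating matrix (Theorem 1). Its region also lies, with high probability, between the regions computed from the true weights at two nearby levels (Theorem 2).

| Sampling model | Undercoverage bound in [2], for $d\asymp n$ | This paper |
|---|---|---|
| Low rank | $O(n^{-1/4})$ | $O(1/(nd))$, if well conditioned and $d\ge C\log n$ |
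| Additive | $O(\sqrt{\log n/n})$ | $0$, for all effects and all $d$ |

When $d\asymp\log n$, the estimation error of a typical weight is of order $1/\sqrt{\log n}$, yet the coverage error is $O(1/(n\log n))$.

#### 1.2.2 Removing Bias via Complex Multipliers

Our analysis shows that weighted conformal inference can tolerate inaccurate weights. It suffices that they are nearly unbiased and that each observation has little influence on most of them.

Bias is the main obstacle. If $N$ is Poisson with mean $d$, then $\mathbb E[d/N;\,N>0]=1+1/d+O(d^{-2})$, and this error does not average out over users. At $d\asymp\log n$, correcting any fixed number of terms is insufficient.

We instead use the random variable
$$\xi=2e^{\mathrm i\phi},\qquad \phi\text{ having density }\frac{1+\cos\phi}{2\pi}\text{ on }[0,2\pi].\tag{1}$$
It satisfies $\mathbb E\xi=1$ and $\mathbb E\xi^j=0$ for every $j\ge2$. Multiplying a residual by $\xi$ therefore preserves its linear effect on a holomorphic estimator and removes all its higher powers in expectation. The cost is a constant factor in the noise.

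#### 1.2.3 Exact Coverage under User and Item Effects

In the additive model, the probability of an observation pattern depends only on its row and column counts. We move the test group into the calibration set by a random exchange that preserves these counts. The unknown effects then cancel exactly (Theorem 3).

### 1.3 Related Works

Weighted conformal inference is due to Tibshirani et al. [3]. The closest results to ours are Theorem 3 of [1] and Theorem 3.2 of [2]. As in [4], they bound the undercoverage by the expected total variation error of the estimated weights. The low-rank bound of [2] in the table does not require well-conditioned factors, while ours does.

Bhattacharyya and Barber [5] showed that such bounds can be greatly improved when the weights are constant on known disjoint strata. Here, row and column effects overlap and the factors are unknown. Doubly robust calibration [6] gains accuracy by also modeling the scores, which we leave arbitrary. Pournaderi [7] studies estimated weights asymptotically under covariate shift. Another line of work assumes that the array is random and jointly exchangeable [8, 9], and [9] obtains asymptotic validity with estimated graphon weights.

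The bias we remove is an incidental parameter bias. First-order corrections for nonlinear factor models appear in [10], and higher-order methods include [11–13]. The use of imaginary Gaussian noise to debias analytic functions of a normal mean goes back to Stefanski [14]. The moment sequence of $\xi$ is the "singleton umbra," used symbolically in [15] to construct unbiased polynomial statistics. Lemma 2 combines these two ideas in a form that needs neither Gaussian data nor an entire function.

Several other tools are borrowed. Our initial estimator combines nuclear norm penalization [16] with row and column refinement in the style of [17]. The refit uses the generalized Nyström formula [18], and the proof uses a covariance identity of the type in [19]. Exchanges preserving row and column counts are classical in conditional testing [20]. The conditioning argument behind Theorem 3 follows the general principle in [1, 3, 21].

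### 1.4 Outline of the Paper

Section 2 states the problem. Section 3 presents the main method and its guarantees, and Section 4 gives a computational shortcut. Section 5 treats additive effects, and Section 6 discusses limitations. All proofs are in the Appendix.

## 2 Setup and Problem Statement

Let $M\in\mathbb R^{n\times n}$ be fixed, with $n\ge2$. Each entry $y=(r,c)$ is observed independently with probability $p_y$, where
$$\frac{p_y}{1-p_y}=\rho\,e^{A_y},\qquad \rho=\frac dn,\qquad 0<d\le n.\tag{2}$$
The sparsity scale $d$ is known and the matrix $A$ is unknown. For bounded $A$, the expected number of observations is of order $nd$. The case $d=n$ is the estimation model of [1, 2]. The matrices $M$ and $A$ may be related in any way.

**Assumption 1.** For known constants $k,\nu,\kappa$,
$$\operatorname{rank}(A)=k,\qquad \|A\|_\infty\le\nu,\qquad \sigma_k(A)\ge n/\kappa .$$

Here $\|\cdot\|_\infty$ is the largest modulus of an entry and $\sigma_k$ is the $k$th singular value.

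A *line* is a row or a column. A *group* $\mathbf x=(x_1,\dots,x_K)$ is an ordered list of $K$ distinct entries in one column. We write $\mathcal G(D)$ for the set of groups contained in $D$.

The test group $\mathbf X^*$ is uniform among the groups whose entries are all missing. If there is none, we count the outcome as covered. For $K=1$ this is the test distribution of [2]. For larger $K$ it differs from the uniform-weight choice in [1] only in how the column is drawn.

From a training subset of the data, any algorithm builds a real score $s(\mathbf x,m)$ for candidate values $m\in\mathbb R^K$. An example is $\max_j|m_j-\widehat M_{x_j}|$, for a completed matrix $\widehat M$. Put $S(\mathbf x)=s(\mathbf x,M_{\mathbf x})$. We say there are *no ties* if disjoint groups have different values of $S$. Our goal is to choose a threshold $\hat\tau$ such that
$$\widehat C=\{m\in\mathbb R^K: s(\mathbf X^*,m)\le\hat\tau\}$$
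contains $M_{\mathbf X^*}$ with probability close to $1-\alpha$.

All thresholds will have the following form. Given a calibration set $\mathcal D_{\rm cal}$ of observed entries, let $\bar S(\mathbf x)=S(\mathbf x)$ if $\mathbf x\in\mathcal G(\mathcal D_{\rm cal})$ and $\bar S(\mathbf x)=\infty$ otherwise. For a set of entries $B$ and nonnegative weights $v$, define
$$\tau_\alpha(v;B)=\inf\Big\{\tau\in\mathbb R\cup\{\infty\}:\sum_{\mathbf x\in\mathcal G(B)}v(\mathbf x)\,\mathbb 1\{\bar S(\mathbf x)\le\tau\}\ge(1-\alpha)\sum_{\mathbf x\in\mathcal G(B)}v(\mathbf x)\Big\}.\tag{3}$$
An analyst who knew $A$ would take $B=\mathcal D_{\rm cal}\cup\mathbf X^*$ and the true weights
$$w(\mathbf x)=\exp\Big(-\sum_{j=1}^KA_{x_j}\Big).$$

Positive constants $c,C$, and those implicit in $O(\cdot)$, $\lesssim$ and $\asymp$, depend only on $K,k,\nu,\kappa$.

## 3 Methods

### 3.1 Method Outline

The method first computes a pilot estimate $\widehat A=\widehat U\widehat V^\top$, with $\widehat U,\widehat V\in\mathbb R^{n\times k}$. It then refits the model on fresh data using the maps
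$$\mathcal L(H)=\Big(\frac{H\widehat V}{n},\frac{H^\top\widehat U}{n}\Big),\qquad \Pi(z_{\rm row},z_{\rm col})=z_{\rm row}\Big(\frac{\widehat U^\top z_{\rm row}}{n}\Big)^{-1}z_{\rm col}^\top .$$
The map $\mathcal L$ summarizes a complex matrix by one vector $z_\ell\in\mathbb C^k$ per line $\ell$. The map $\Pi$ rebuilds a low-rank matrix from these summaries. Transposes involve no conjugation, so both maps are holomorphic where defined.

Let $q>0$ be a sufficiently small constant, fixed in the proofs. Put
$$\theta=(1-4q)\rho,\qquad f(a)=\frac{\theta e^a}{1+\theta e^a}.$$

**Algorithm 1 (Calibration with complex multipliers).**

1. Assign each observed entry independently to $\mathcal D_1,\mathcal D_2,\mathcal D_3$ or $\mathcal D_{\rm cal}$, with probability $q$ each, and otherwise to $\mathcal D_{\rm w}$.
2. Use $\mathcal D_{\rm train}=\mathcal D_1\cup\mathcal D_2\cup\mathcal D_3$ to build the score and the pilot of Section 3.2.
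3. Let $B=\mathcal D_{\rm cal}\cup\mathbf X^*$ and $\Omega=[n]^2\setminus(\mathcal D_{\rm train}\cup B)$. For each $y\in\Omega$, draw an independent $\xi_y$ from (1) and set
$$Z_y=\mathbb 1\{y\in\mathcal D_{\rm w}\},\qquad Y_y=f(\widehat A_y)+\xi_y\big(Z_y-f(\widehat A_y)\big).$$
4. Start from $z^0=\mathcal L(\widehat A)$ and write $A^{(i)}=\Pi(z^i)$. Perform $T=\lceil3\log_2n\rceil$ updates
$$z^{i+1}=\mathcal L\Big(A^{(i)}+\mathbb 1_\Omega\,\frac{Y-f(A^{(i)})}{f'(\widehat A)}\Big),$$
where the operations inside $\mathcal L$ are entrywise.
5. Set $\hat w(\mathbf x)=\operatorname{Re}\exp\big(-\sum_jA^{(T)}_{x_j}\big)$, clipped to $[e^{-K\nu}/2,\,2e^{K\nu}]$. If any operation was undefined, set $\hat w\equiv1$.
6. Output $\hat\tau=\tau_\alpha(\hat w;B)$.

The estimated weights depend on $B$, but not on which of its groups is the test group.

### 3.2 Computing the Pilot Estimate

Let $p(a)=\rho e^a/(1+\rho e^a)$. Given $\mathcal D_1,\dots,\mathcal D_{j-1}$, the remaining entries belong to $\mathcal D_j$ independently with probabilities $f_j(A_y)$, where
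$$f_j(a)=\frac{q\,p(a)}{1-(j-1)q\,p(a)}.$$
Define the convex loss $Q_j(y,a)=\int_0^af_j(t)\,dt-a\,\mathbb 1\{y\in\mathcal D_j\}$ for these entries, and $Q_j(y,a)=0$ for entries of $\mathcal D_1,\dots,\mathcal D_{j-1}$.

With $\lambda$ a sufficiently large constant multiple of $\sqrt d$, compute
$$\widetilde A\in\arg\min_{\|H\|_\infty\le\nu}\ \sum_yQ_1(y,H_y)+\lambda\|H\|_* .$$
Let the columns of $\widetilde V$ be its top $k$ right singular vectors, multiplied by $\sqrt n$. The rows of the pilot factors are
$$\widehat U_r\in\arg\min_{\|u\|_\infty\le\nu}\sum_cQ_2\big((r,c),\langle u,\widetilde V_c\rangle\big),\qquad \widehat V_c\in\arg\min_{\|v\|_\infty\le2\kappa\nu}\sum_rQ_3\big((r,c),\langle\widehat U_r,v\rangle\big).$$

**Lemma 1.** *Suppose Assumption 1 holds and $d\ge C\log n$. There is an event $\mathcal P$, determined by $\mathcal D_1,\mathcal D_2,\mathcal D_3$ and of probability $1-O(n^{-3})$, on which*
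$$\|\widehat A-A\|_\infty\lesssim\sqrt{\frac{\log n}{d}},\qquad \big\|(\widehat U^\top A\widehat V/n^2)^{-1}\big\|_{\rm op}\le8k\kappa^4\nu^2 .$$
*Moreover, $\mathbb E\big[\|\widehat A-A\|_F^2\,\mathbb 1_{\mathcal P}\big]\lesssim n^2/d$.*

### 3.3 A General Debiasing Lemma

The next result explains Step 3. It uses no matrix structure.

**Lemma 2.** *Let $y$ range over a finite ordered set. Let $Z_y\sim\mathrm{Bernoulli}(\pi_y)$ and the copies $\xi_y$ of (1) be mutually independent, and fix $\hat\pi_y\in[0,1]$. Fix vectors $a_y$ in a finite-dimensional complex normed space with $\|a_y\|\le b/(2\Lambda)$, where $b>0$ and $\Lambda\ge4$. Put*
$$Y_y=\hat\pi_y+\xi_y(Z_y-\hat\pi_y),\qquad \eta=\sum_y(Y_y-\pi_y)a_y .$$
*Let $G$ be holomorphic on the open ball of radius $b$ about zero, and zero outside it. Suppose its derivative in direction $a_y$ has modulus at most $L_y$ on the ball. Then*
$$|\mathbb EG(\eta)-G(0)|\le\frac1\Lambda\sum_yL_y(\hat\pi_y-\pi_y)^2+2\sup|G|\cdot\mathbb P\big(\text{some partial sum of }\eta\text{ has norm}>b/2\big).$$

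Without the multipliers, the same Taylor argument would have $\operatorname{Var}(Z_y)$ in place of $(\hat\pi_y-\pi_y)^2$. In our application these are of order $d/n$ and, on average, $d/n^2$. The multipliers thus gain a factor of $n$.

### 3.4 Characterization of the Conformalization Weights

The refit depends on $Y$ only through
$$\eta=\mathcal L\Big(\mathbb 1_\Omega\,\frac{Y-f(A)}{f'(\widehat A)}\Big).\tag{4}$$
The following lemma shows that this dependence is holomorphic and mostly local. We write $|\cdot|$ for the maximum norm on $\mathbb C^k$.

**Lemma 3.** *In the setting of Lemma 1, suppose $\mathcal P$ holds and every line has at most $5qn$ entries outside $\Omega$. There are a constant $b>0$ and functions $G_{\mathbf x}$, holomorphic on $\{\|\eta\|_\infty<b\}$ and not depending on $Y$, such that on this ball*
$$\hat w(\mathbf x)=w(\mathbf x)\operatorname{Re}G_{\mathbf x}(\eta),\qquad |G_{\mathbf x}(\eta)-1|\le\tfrac12,\qquad |G_{\mathbf x}(0)-1|\lesssim n^{-3},$$
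*and*
$$|G_{\mathbf x}(\eta)-G_{\mathbf x}(\eta')|\lesssim\sum_{\ell\text{ meeting }\mathbf x}|\eta_\ell-\eta'_\ell|+\frac1n\sum_\ell|\eta_\ell-\eta'_\ell|.\tag{5}$$

### 3.5 Finite-Sample Coverage Bounds

**Theorem 1.** *Suppose Assumption 1 holds and $d\ge C\log n$. For every matrix $M$, every score and every $\alpha\in(0,1)$, Algorithm 1 satisfies*
$$\mathbb P\big(M_{\mathbf X^*}\in\widehat C\big)\ge1-\alpha-\frac{C}{nd}.$$
*If there are no ties, it also satisfies*
$$\mathbb P\big(M_{\mathbf X^*}\in\widehat C\big)\le1-\alpha+\frac{C}{nd}.$$

In particular, running the method at level $\alpha-C/(nd)$, when this is positive, gives coverage at least $1-\alpha$. Without ties, the excess is $O(1/(nd))$. The upper bound for known weights in Theorem 2 of [1] has a slack of at least this order.

Accurate marginal coverage alone does not make a region informative, so we also compare the regions themselves.

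**Theorem 2.** *Suppose Assumption 1 holds and $d\ge C\log n$. For $0<t<\min\{\alpha,1-\alpha\}$ and $B=\mathcal D_{\rm cal}\cup\mathbf X^*$,*
$$\mathbb P\big(\tau_{\alpha+t}(w;B)\le\hat\tau\le\tau_{\alpha-t}(w;B)\big)\ge1-\frac{C}{t^2nd}.$$

Estimating the weights therefore perturbs the level by $O_{\mathbb P}((nd)^{-1/2})$, the usual sampling fluctuation of an empirical quantile.

## 4 Computational Shortcuts

The pilot requires only convex optimization and a singular value decomposition. The refit takes $O(n^2\log n)$ arithmetic operations. With high probability, the quantile involves $O(nd^K)$ groups.

As written, Algorithm 1 repeats the refit for each test group. This symmetry is convenient in the proof but unnecessary in computation.

**Proposition 1.** *Run Steps 3–6 once, using $\mathcal D_{\rm cal}$ in place of $B$. The resulting threshold does not depend on $\mathbf X^*$ and satisfies the conclusions of Theorems 1 and 2.*

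## 5 Exact Coverage under Additive Effects

Now suppose that $A_{rc}=u_r+v_c$ for arbitrary unknown real vectors $u,v$. Assumption 1 is not needed in this section.

**Algorithm 2 (Calibration with count-preserving exchanges).**

1. Assign each observed entry independently to $\mathcal D_{\rm train}$ or $\mathcal D_{\rm cal}$ with equal probabilities. Build the score from $\mathcal D_{\rm train}$.
2. Write $\mathbf X^*=((r_1,c),\dots,(r_K,c))$. Draw distinct rows $r'_1,\dots,r'_K$ uniformly among those with $(r'_j,c)\in\mathcal D_{\rm cal}$.
3. Independently for each $j$, draw $c'_j$ uniformly among the columns for which $(r_j,c'_j)\in\mathcal D_{\rm cal}$ and $(r'_j,c'_j)$ is missing. If any draw in Steps 2–3 is impossible, stop and output $\hat\tau=\infty$.
4. Form $B$ from $\mathcal D_{\rm cal}$ by replacing $(r'_j,c),(r_j,c'_j)$ with $(r_j,c),(r'_j,c'_j)$ for every $j$. Output $\hat\tau=\tau_\alpha(\gamma;B)$, with $\gamma$ defined below.

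Call an entry *free* if it lies outside $\mathcal D_{\rm train}\cup B$. Let $L(r,r')$ count the columns $c'$ with $(r,c')\in B$ and $(r',c')$ free. Let $n_c$ be the number of entries of $B$ in column $c$. For any $\mathbf x\in\mathcal G(B)$, with column $c$ and rows $r_1,\dots,r_K$, set
$$\gamma(\mathbf x)=\frac{1}{n_c(n_c-1)\cdots(n_c-K+1)}\sum_{r'_1,\dots,r'_K}\ \prod_{j=1}^K\frac{L(r'_j,r_j)}{L(r_j,r'_j)}.\tag{6}$$
The sum runs over distinct rows with $(r'_j,c)$ free. Each $L(r_j,r'_j)$ is positive because it counts column $c$.

**Theorem 3.** *Suppose $A_{rc}=u_r+v_c$. For every $M$, every score and every $\alpha\in(0,1)$, Algorithm 2 has the following properties.*

*(a) Under (2), its coverage is at least $1-\alpha$, for all $n,d,K,u,v$.*

*(b) If also $\|A\|_\infty\le\nu$, $d\ge C\log n$ and there are no ties, its coverage is at most $1-\alpha+C/(nd)$.*

*(c) Suppose instead that $n_{\rm obs}<n^2$ entries are drawn without replacement with weights $e^{A_y}$, as in [1], and that $\|A\|_\infty\le\nu$. Then its coverage is at least*
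$$1-\alpha\exp\Big(\frac{4Ke^{2\nu}n_{\rm obs}}{n^2-n_{\rm obs}}\Big).$$

## 6 Discussion

Conformal matrix completion can be calibrated far more accurately than its sampling weights can be estimated. In well-conditioned low-rank models, logarithmically many ratings per user suffice to recover the known-weights rate. In additive models, validity requires no estimation at all.

The results have several limitations. The sampling model must be correctly specified. Theorem 1 uses the lower bound on $\sigma_k(A)$ and does not cover factors too weak to estimate. It is proved for independent observations, and for sampling without replacement we have only Theorem 3(c). We treat $K$ and $k$ as fixed, have not optimized the constants, and have not evaluated the methods numerically.

Lemma 2 is not specific to conformal inference. It may be useful in other problems that require averaging nonlinear functions of many poorly estimated parameters.

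## Appendix A: Mathematical Proofs

We first choose $q$ and $b$ small in terms of $K,k,\nu,\kappa$. We then take the constant in $d\ge C\log n$ large enough. In particular, $d$ and $n$ may be assumed large and $(\log n)/d$ small.

### A.1 The Pilot Estimate

**Proof of Lemma 1.** We use Theorem 5.2 of [22], which states the following. Suppose a graph on $N$ vertices has independent edges with probabilities at most $D/N$, where $D\ge\log N$. Then, with probability at least $1-N^{-3}$, its centered adjacency matrix has operator norm at most an absolute constant times $\sqrt D$.

Applying this to the bipartite graph $\mathcal D_1$ gives $\|\mathbb 1_{\mathcal D_1}-f_1(A)\|_{\rm op}\le\lambda$ with probability at least $1-n^{-3}$. By Chernoff's bound, with probability $1-O(n^{-3})$ every line has at most $5qn$ training entries. We work on these events. Note also that $f_j\asymp f_j'\asymp\rho$ on bounded intervals.

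*The penalized fit.* Write $\widetilde A-A=E=E'+E''$, where $E''$ is obtained by projecting $E$ on both sides onto the orthogonal complements of the singular spaces of $A$. Then $E'$ has rank at most $2k$, $\|E'\|_F\le\|E\|_F$, and $\|A+E''\|_*=\|A\|_*+\|E''\|_*$. Optimality and strong convexity give
$$c\rho\|E\|_F^2\le\lambda\|E\|_*+\lambda\big(\|A\|_*-\|\widetilde A\|_*\big)\le2\lambda\|E'\|_*\le2\lambda\sqrt{2k}\,\|E\|_F .$$
Thus $\|E\|_F\lesssim n/\sqrt d$ and $\sigma_k(\widetilde A)\ge n/(2\kappa)$. A right singular vector equals $\widetilde A^\top u/\sigma$ for a unit vector $u$, so $\|\widetilde V\|_\infty\le2\kappa\nu$.

Let $P=\widetilde V\widetilde V^\top/n$. Then
$$\|A(I-P)\|_{\rm op}\le\sigma_{k+1}(\widetilde A)+\|E\|_{\rm op}\le2\|E\|_{\rm op}.$$
Each row of $A$ has norm at most $\nu\sqrt n$, so it can be written as $\zeta^\top A$ with $\|\zeta\|_2\le\kappa\nu/\sqrt n$. Hence each row of $A-AP$ has norm $O(\sqrt{n/d})$.

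Put $U^*=A\widetilde V/n$. Then $\|U^*\|_\infty\le\nu$ and $U^*\widetilde V^\top=AP$, so $\sigma_k(U^*)\ge\sqrt n/(2\kappa)$. Thus $U^*$ spans the column space of $A$, and $A=U^*V^{*\top}$ for a matrix $V^*$ with
$$\|V^*\|_\infty\le2\kappa\nu,\qquad \sigma_k(V^*)\ge\frac{\sqrt n}{\kappa\nu\sqrt k}.$$

*The row fits.* We have $\widetilde V^\top\widetilde V=nI$. For small $q$, deleting at most $5qn$ rows of $\widetilde V$ leaves a Gram matrix at least $nI/2$. The objective defining $\widehat U_r$ is therefore $cd$-strongly convex on its feasible set, which contains $U^*_r$. By Cauchy–Schwarz and the bound on the rows of $A-AP$, its gradient at $U_r^*$ is $O(\sqrt d)-e_r$, where
$$e_r=\sum_{c:(r,c)\notin\mathcal D_1}\big(\mathbb 1\{(r,c)\in\mathcal D_2\}-f_2(A_{rc})\big)\widetilde V_c .$$
Consequently,
$$|\widehat U_r-U_r^*|\lesssim d^{-1/2}+|e_r|/d .$$
Given $\mathcal D_1$, the vector $e_r$ is a centered sum of bounded independent terms with second moment $O(d)$. Bernstein's inequality gives $\max_r|e_r|\lesssim\sqrt{d\log n}$ with probability $1-O(n^{-3})$.

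*The column fits.* On this event, $\widehat U^\top\widehat U\succeq nI/(8\kappa^2)$. The same argument gives
$$|\widehat V_c-V_c^*|\lesssim\frac1n\sum_r|\widehat U_r-U_r^*|+|e'_c|/d,$$
where $e'_c$ obeys the same moment and tail bounds given $\mathcal D_1,\mathcal D_2$.

Let $\mathcal P$ be the intersection of the events used. The tail bounds yield the entrywise claim, and the moment bounds yield the Frobenius claim. Finally,
$$\widehat U^\top A\widehat V/n^2=(U^{*\top}U^*/n)(V^{*\top}V^*/n)+O\big(\sqrt{(\log n)/d}\big).$$
The product on the right has an inverse of norm at most $4k\kappa^4\nu^2$, which proves the remaining claim. ∎

### A.2 A General Debiasing Lemma

**Proof of Lemma 2.** Reveal the summands of $\eta$ in order, stopping as soon as a partial sum has norm greater than $b/2$. Suppose we have not stopped before $y$, and let $\eta_{<y}$ be the current sum. The function
$$\psi(t)=G(\eta_{<y}+ta_y)$$
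is holomorphic for $|t|<\Lambda$, with $|\psi'|\le L_y$.

Put $\delta=\pi_y-\hat\pi_y$, so that $Y_y-\pi_y=-\delta+\xi_y(Z_y-\hat\pi_y)$. The Taylor series of $\psi$ about $-\delta$ converges uniformly on the disc of radius $2$. The moments of $\xi_y$ therefore give, conditionally on the past,
$$\mathbb E\,\psi(Y_y-\pi_y)=\psi(-\delta)+\delta\,\psi'(-\delta).$$

Cauchy's estimate gives $|\psi''(t)|\le L_y/(\Lambda-1)\le2L_y/\Lambda$ for $|t|\le1$. By Taylor's theorem, the last display differs from $\psi(0)$ by at most $L_y\delta^2/\Lambda$.

Summing over $y$ bounds the bias of $G$ at the stopped sum. That sum equals $\eta$ unless some partial sum has norm greater than $b/2$, which accounts for the second term. ∎

### A.3 Characterization of the Conformalization Weights

**Proof of Lemma 3.** Step 4 can be written as $z^{i+1}=\Phi(z^i)+\eta$. Here $\Phi(z)=\mathcal L(g(\Pi(z)))$, and $g$ acts entrywise by
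$$g_y(a)=a-\mathbb 1\{y\in\Omega\}\frac{f(a)-f(A_y)}{f'(\widehat A_y)}.$$
Let $z^*=\mathcal L(A)$. Since $A$ has rank $k$ and $\widehat U^\top A\widehat V$ is invertible, substituting a rank factorization of $A$ shows that
$$\Pi(z^*)=A\widehat V(\widehat U^\top A\widehat V)^{-1}\widehat U^\top A=A .$$
Hence $\Phi(z^*)=z^*$.

Consider $z,z'$ in the ball $\|z-z^*\|_\infty<2b$. Write $\Delta_\ell=|z_\ell-z'_\ell|$, and let $\bar\Delta$ be the average over the $2n$ lines. For small $b$, the inverse in $\Pi$ exists and is bounded on this ball, by Lemma 1. The matrix being inverted changes by $O(\bar\Delta)$ between $z$ and $z'$. Thus
$$|\Pi(z)_{rc}-\Pi(z')_{rc}|\le C_1(\Delta_r+\Delta_c+\bar\Delta),\tag{A1}$$
where $C_1$ does not depend on $q$.

For small complex $t$,
$$\frac{f'(\widehat A_y+t)}{f'(\widehat A_y)}=\frac{e^t}{\big(1+f(\widehat A_y)(e^t-1)\big)^2}=1+O(|t|),$$
with an absolute constant. Let $\beta_y$ be the Lipschitz constant of $g_y$ on the disc $|a-A_y|\le6C_1b$. It equals $1$ off $\Omega$, and on $\Omega$ it is at most an absolute constant times $C_1b+\|\widehat A-A\|_\infty$. So $\beta_y\le1$, and its largest average over a line, denoted $\beta$, can be made as small as we wish by our choice of constants.

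For every row $r$,
$$|\Phi(z)_r-\Phi(z')_r|\le\frac{C_2}{n}\sum_c\beta_{rc}(\Delta_r+\Delta_c+\bar\Delta),$$
and similarly for columns, with $C_2$ not depending on $q$. Arrange that $\beta\le1/(6C_2)$. Writing $\Delta'_\ell=|\Phi(z)_\ell-\Phi(z')_\ell|$, we obtain
$$\max_\ell\Delta'_\ell\le\tfrac12\max_\ell\Delta_\ell,\qquad \bar\Delta'\le\tfrac12\bar\Delta,\qquad \Delta'_\ell\le\tfrac12\Delta_\ell+3C_2\bar\Delta.\tag{A2}$$

By Lemma 1, $z^0$ lies in the ball. If $\|\eta\|_\infty<b$, the first inequality in (A2) keeps every iterate in it, so every iterate is holomorphic in $\eta$. For $\eta=0$, it also gives $\|z^T-z^*\|_\infty\le2bn^{-3}$.

For two inputs $\eta,\eta'$, induction with the second inequality bounds the average difference of the iterates by $n^{-1}\sum_\ell|\eta_\ell-\eta'_\ell|$. Induction with the third then gives
$$|z^T_\ell(\eta)-z^T_\ell(\eta')|\le2|\eta_\ell-\eta'_\ell|+\frac{6C_2}{n}\sum_{\ell'}|\eta_{\ell'}-\eta'_{\ell'}|.$$

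Set
$$G_{\mathbf x}(\eta)=\exp\Big(\sum_{j=1}^K\big(A_{x_j}-\Pi(z^T(\eta))_{x_j}\big)\Big).$$
By (A1), $|G_{\mathbf x}-1|\le e^{6KC_1b}-1\le1/2$ for small $b$, so the clipping in Step 5 is inactive. The other claims follow from (A1) and the bounds on $z^T$. ∎

### A.4 Finite-Sample Coverage Bounds

**Proof of Theorem 1.**

*Step 1: the conditional law of the test group.* Let $\mathcal F$ consist of $\mathcal D_1,\mathcal D_2,\mathcal D_3$, the score function and the set $B$. It does not record the position of $\mathbf X^*$ within $B$.

Call $\mathcal F$ *regular* if $\mathcal P$ holds and every line has at most $5qn$ entries outside $\Omega$ and between $cd$ and $Cd$ entries in $B$. By Lemma 1 and Chernoff's bound, a test group exists and $\mathcal F$ is regular with probability $1-O(n^{-3})$. Fix a regular $\mathcal F$.

Let $\bar w$ be the probability distribution on $\mathcal G(B)$ proportional to $w$. Since $|\mathcal G(B)|\asymp nd^K$ and $w\asymp1$,
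$$\bar w(\text{groups containing a given entry})\lesssim\frac1{nd},\qquad \bar w(\text{groups meeting a given line})\lesssim\frac1n.\tag{A3}$$
The ratio $R_{\mathbf x}=\hat w(\mathbf x)/w(\mathbf x)$ always lies between two positive constants. Hence (A3) also holds for the normalized $\hat w$.

Write $\omega=(Z_y,\xi_y)_{y\in\Omega}$. Let $\mathbb P_0$ be the product law under which $Z_y\sim\mathrm{Bernoulli}(f(A_y))$ and $\xi_y$ follows (1). Given the training sets, the other entries are independently in $\mathcal D_{\rm cal}$, in $\mathcal D_{\rm w}$ or missing, with probabilities proportional to $q\rho e^{A_y}$, $\theta e^{A_y}$ and $1$. It follows that the law of $(\mathbf X^*,\omega)$ given $\mathcal F$ is proportional to
$$\bar w(\mathbf x)\,\frac{n^{K+1}}{N_{\mathbf x}(\omega)}\,\mathbb P_0(d\omega),\qquad N_{\mathbf x}(\omega)=\big|\mathcal G\big(\mathbf x\cup\{y\in\Omega:Z_y=0\}\big)\big| .$$

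Let $N(\omega)=|\mathcal G(\{y\in\Omega:Z_y=0\})|$. Adding one entry creates $O(n^{K-1})$ groups, so $|N_{\mathbf x}-N|\lesssim n^{K-1}$. Also $1\le N_{\mathbf x}\le n^{K+1}$, and $N\ge c_0n^{K+1}$ except with $\mathbb P_0$-probability $O(e^{-cn})$, for a constant $c_0\in(0,1)$. Define
$$h(\omega)=\frac{n^{K+1}}{\max\{N(\omega),c_0n^{K+1}\}}\in[1,1/c_0].$$
Changing one coordinate of $\omega$ changes $h$ by $O(n^{-2})$. The law of $(\mathbf X^*,\omega)$ given $\mathcal F$ is within total variation distance $O(n^{-2})$ of
$$\bar w(\mathbf x)\,\frac{h(\omega)}{\mathbb E_0h}\,\mathbb P_0(d\omega).\tag{A4}$$

*Step 2: the bias of the weights.* By (4), $\eta=\sum_{y\in\Omega}(Y_y-f(A_y))a_y$, where $a_y$ is supported on the two lines through $y$ and $\|a_y\|_\infty\lesssim1/d$. Under $\mathbb P_0$, the coefficients are independent and centered, with modulus at most $3$ and second absolute moment $O(\rho)$. Each coordinate of a partial sum thus has variance $O(1/d)$ and summands of size $O(1/d)$. Bernstein's inequality and a union bound give
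$$\mathbb P_0\big(\text{some partial sum of }\eta\text{ has maximum norm}>b/2\big)\le Cn^3e^{-cd}\le n^{-10}.\tag{A5}$$

Define
$$\iota(\mathbf x,y)=\frac{\mathbb 1\{y\text{ shares a line with an entry of }\mathbf x\}}{d}+\frac1{nd}.$$
By (A3), for every $y$,
$$\sum_{\mathbf x}\bar w(\mathbf x)\,\iota(\mathbf x,y)\lesssim\frac1{nd}.\tag{A6}$$
By (5), Lemma 2 applies to $G_{\mathbf x}$ with $L_y\lesssim\iota(\mathbf x,y)$ and $\Lambda\asymp d$. Since $|f(\widehat A_y)-f(A_y)|\lesssim\rho|\widehat A_y-A_y|$, we obtain
$$\sum_{\mathbf x}\bar w(\mathbf x)\,|\mathbb E_0R_{\mathbf x}-1|\lesssim\frac1d\cdot\frac1{nd}\cdot\rho^2\|\widehat A-A\|_F^2+n^{-3}=\frac{\|\widehat A-A\|_F^2+1}{n^3}=:\varepsilon_{\mathcal F}.\tag{A7}$$
Lemma 1 gives $\mathbb E[\varepsilon_{\mathcal F};\,\mathcal F\text{ regular}]\lesssim1/(nd)$.

*Step 3: reduction to a covariance.* Order $\mathcal G(B)$ by the true scores $S$, breaking ties in a fixed way. Let $W_{\mathbf x}(\omega)$ be the normalized $\hat w$-mass of the groups preceding $\mathbf x$. Each group has mass $O(1/(nd))$. So, for every $u\in[0,1]$ and every $\omega$,
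$$\text{the normalized }\hat w\text{-mass of }\{\mathbf x:W_{\mathbf x}<u\}\text{ is }u+O(1/(nd)).\tag{A8}$$

Fix $u$ and put $J_{\mathbf x}=h\cdot(\mathbb 1\{W_{\mathbf x}<u\}-u)$. By (A8), $\sum_{\mathbf x}\bar w(\mathbf x)R_{\mathbf x}J_{\mathbf x}=O(1/(nd))$. Taking expectations and using (A7),
$$\Big|\sum_{\mathbf x}\bar w(\mathbf x)\,\mathbb E_0J_{\mathbf x}\Big|\lesssim\varepsilon_{\mathcal F}+\frac1{nd}+\sum_{\mathbf x}\bar w(\mathbf x)\,|\operatorname{Cov}_0(R_{\mathbf x},J_{\mathbf x})|.\tag{A9}$$
By (A4), the sum on the left, divided by $\mathbb E_0h\ge1$, equals $\mathbb P(W_{\mathbf X^*}<u\mid\mathcal F)-u+O(n^{-2})$.

*Step 4: the covariance.* Let $\omega'$ be an independent copy of $\omega$ under $\mathbb P_0$, with corresponding variables $Y'_y$, and order $\Omega$. Let $\omega^y$, $\omega^{<y}$ and $\omega^{\le y}$ be obtained from $\omega$ by substituting the indicated coordinates of $\omega'$. Telescoping gives
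$$\operatorname{Cov}_0(R_{\mathbf x},J_{\mathbf x})=\sum_y\mathbb E\big[J_{\mathbf x}(\omega)\big(R_{\mathbf x}(\omega^{<y})-R_{\mathbf x}(\omega^{\le y})\big)\big].$$
Interchanging $\omega_y$ and $\omega'_y$ in the $y$th term and averaging the two expressions gives
$$\operatorname{Cov}_0(R_{\mathbf x},J_{\mathbf x})=\frac12\,\mathbb E\sum_y\big(J_{\mathbf x}(\omega)-J_{\mathbf x}(\omega^y)\big)\big(R_{\mathbf x}(\omega^{<y})-R_{\mathbf x}(\omega^{\le y})\big).\tag{A10}$$

Let $\mathcal E$ be the event that $\|\eta\|_\infty<b$ for all the configurations in (A10), and that $|Y_y-Y'_y|$ sums to at most $Cd$ along every line. Each configuration has law $\mathbb P_0$, and $|Y_y-Y'_y|\le2(Z_y+Z'_y)+C\rho$. By (A5) and Chernoff's bound, $\mathbb P(\mathcal E^c)=O(n^{-8})$. Thus $\mathcal E^c$ contributes $O(n^{-6})$ to (A10).

On $\mathcal E$, consider two of these configurations that differ only at $y$. By (5), their values of $R_{\mathbf x}$ differ by at most
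$$C\,|Y_y-Y'_y|\,\iota(\mathbf x,y).\tag{A11}$$
This has two consequences. First, since $\mathbf x$ meets $K+1$ lines,
$$\sum_y|R_{\mathbf x}(\omega^{<y})-R_{\mathbf x}(\omega^{\le y})|\lesssim1 .$$
Second, by (A6), passing from $\omega$ to $\omega^y$ changes the normalized $\hat w$ by $O(1/(nd))$ in total variation. Every $W_{\mathbf x}$ changes by at most this amount, so
$$|J_{\mathbf x}(\omega)-J_{\mathbf x}(\omega^y)|\lesssim\mathbb 1\Big\{|W_{\mathbf x}(\omega)-u|\le\frac C{nd}\Big\}+n^{-2}.$$
The right side does not depend on $y$. Substituting both bounds into (A10), and then using (A8) and $R_{\mathbf x}\asymp1$, gives
$$\sum_{\mathbf x}\bar w(\mathbf x)\,|\operatorname{Cov}_0(R_{\mathbf x},J_{\mathbf x})|\lesssim\mathbb E_0\,\bar w\Big(\Big\{\mathbf x:|W_{\mathbf x}-u|\le\frac C{nd}\Big\}\Big)+n^{-2}\lesssim\frac1{nd}.$$

*Step 5: conclusion.* By (A9), uniformly in $u\in[0,1]$,
$$|\mathbb P(W_{\mathbf X^*}<u\mid\mathcal F)-u|\lesssim\varepsilon_{\mathcal F}+\frac1{nd}.$$
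By (3), the region covers exactly when the normalized $\hat w$-mass of $\{\mathbf x:\bar S(\mathbf x)<S(\mathbf X^*)\}$ is less than $1-\alpha$. This mass is at most $W_{\mathbf X^*}$.

If there are no ties, the mass is also at least $W_{\mathbf X^*}-C/(nd)$. Indeed, the only preceding groups it can omit are those sharing an entry with $\mathbf X^*$, and (A3) bounds their mass. Averaging over $\mathcal F$ proves both claims. ∎

**Proof of Theorem 2.** Fix a regular $\mathcal F$. At a cost of $O(n^{-2})$, we may work under (A4), where $\mathbf X^*$ is independent of $\omega$. Fix $\mathbf X^*$ as well.

For a fixed set $\mathcal S\subseteq\mathcal G(B)$, its normalized $\hat w$-mass minus its $\bar w$-mass is
$$\frac{\sum_{\mathbf x}\bar w(\mathbf x)(R_{\mathbf x}-1)\big(\mathbb 1\{\mathbf x\in\mathcal S\}-\bar w(\mathcal S)\big)}{\sum_{\mathbf x}\bar w(\mathbf x)R_{\mathbf x}}.$$
The denominator is bounded below. By (A7), the numerator has $\mathbb P_0$-mean $O(\varepsilon_{\mathcal F})=O(1/n)$. By the Efron–Stein inequality, (A11) and (A6), its variance is at most
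$$\frac{C}{(nd)^2}\sum_y\mathbb E|Y_y-Y'_y|^2+O(n^{-6})\lesssim\frac1{nd}.$$
Since $h$ is bounded, Chebyshev's inequality shows that the two masses differ by more than $t$ with probability $O(1/(t^2nd))$.

Apply this to $\{\bar S\le\tau_{\alpha-t}(w;B)\}$, whose $\bar w$-mass is at least $1-\alpha+t$, and to $\{\bar S<\tau_{\alpha+t}(w;B)\}$, whose $\bar w$-mass is less than $1-\alpha-t$. Outside the two exceptional events, $\hat\tau$ lies between the stated thresholds. ∎

### A.5 Computational Shortcuts

**Proof of Proposition 1.** Couple the two versions by using the same multipliers on $\Omega$. By (A4) and (A5), with probability $1-O(n^{-2})$, $\mathcal F$ is regular and $\|\eta\|_\infty\le b/2$. Work on this event.

The single run additionally uses the $K$ entries of $\mathbf X^*$. At these entries $Z_y=0$, so $|Y_y|\lesssim\rho$. While its iterates remain within $2b$ of $z^*$, its updates therefore have the form $\Phi(z)+\eta+e^i$, where $e^i$ is supported on $K+1$ lines and $\|e^i\|_\infty\lesssim1/n$.

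Induction with (A2) shows that the iterates do remain in this ball. It also shows that they differ from those of Algorithm 1 by $O(1/n)$ on those lines and by $O(n^{-2})$ on all others. By (A1) and (A3), the weights change by $O(n^{-2})$ in $\bar w$-average.

Dropping the groups that share an entry with $\mathbf X^*$ removes mass $O(1/(nd))$. The two weighted score distributions are thus within $O(1/(nd))$ in total variation. Hence the single-run threshold lies between the thresholds of Algorithm 1 at levels $\alpha\pm C/(nd)$.

The constants in Theorems 1 and 2 do not depend on $\alpha$, so both conclusions follow. For Theorem 2, replace $t$ by $t/2$. If a shifted level leaves $(0,1)$, or if $t\lesssim1/(nd)$, the corresponding claim is trivial. ∎

### A.6 Exact Coverage under Additive Effects

**Proof of Theorem 3.** (a) Condition on $\mathcal D_{\rm train}$ and the score function. For a set $D$ disjoint from $\mathcal D_{\rm train}$,
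$$\mu(D):=\mathbb P(\mathcal D_{\rm cal}=D)\ \propto\prod_{(r,c)\in D}\tfrac12\rho\,e^{u_r+v_c}.$$
This depends only on the row and column counts of $D$. So does the number $N(D)$ of groups outside $\mathcal D_{\rm train}\cup D$. The $K$ exchanges in Step 4 act on disjoint pairs of rows and preserve all these counts.

Fix a possible output $B$ and a group $\mathbf x\in\mathcal G(B)$, with column $c$ and rows $r_1,\dots,r_K$. The runs that produce $B$ with $\mathbf X^*=\mathbf x$ correspond one-to-one to the following choices:

- distinct rows $r'_1,\dots,r'_K$ with $(r'_j,c)$ free;
- for each $j$, one of the $L(r'_j,r_j)$ columns $c'_j$ with $(r'_j,c'_j)\in B$ and $(r_j,c'_j)$ free.

Undoing the exchanges determines the original calibration set $D$, and $\mu(D)=\mu(B)$ and $N(D)=N(B)$. In that run, the number of options for $c'_j$ in Step 3 was $L(r_j,r'_j)$, since the exchange removes $c'_j$ from the set being counted and adds $c$. The run therefore has probability
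$$\frac{\mu(B)}{N(B)}\cdot\frac1{n_c(n_c-1)\cdots(n_c-K+1)}\prod_{j=1}^K\frac1{L(r_j,r'_j)}.$$
Summing over the choices gives $\mu(B)\gamma(\mathbf x)/N(B)$.

Thus, given that the algorithm produces $B$, the test group has distribution proportional to $\gamma$. Its score is at most the $\gamma$-weighted $(1-\alpha)$-quantile of $S$ with probability at least $1-\alpha$. Replacing $S$ by $\bar S\ge S$ can only increase that quantile. If the algorithm stops early, the region is $\mathbb R^K$.

(b) By Chernoff's bound, the following hold with probability $1-O(n^{-3})$. Every column has $\asymp d$ calibration entries and $\asymp n$ missing entries. For all $r\ne r'$, there are $\asymp d$ columns in which row $r$ has a calibration entry and row $r'$ has a missing entry.

On this event the algorithm does not stop early. The same bounds hold for $B$, which differs from $\mathcal D_{\rm cal}$ in $4K$ entries. For any such $B$, all weights in (6) are of order $(n/d)^K$, so the groups containing a given entry have normalized mass $O(1/(nd))$.

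Define $W_{\mathbf x}$ as in Step 3 of the proof of Theorem 1, using $\gamma$. Only $2K$ entries of $B$ lie outside $\mathcal D_{\rm cal}$, so without ties, coverage implies $W_{\mathbf X^*}<1-\alpha+C/(nd)$. By the conditional law found in (a), this event has probability at most $1-\alpha+O(1/(nd))$.

(c) Let $D$ and $B$ be related by the exchanges. Pair each ordering of $\mathcal D_{\rm train}\cup D$ with an ordering of $\mathcal D_{\rm train}\cup B$, using a fixed bijection between the $2K$ removed entries and the $2K$ added entries.

The probability of an ordering is the product of the selected weights divided by the product of the successive remaining total weights. The two numerators agree. Each remaining total is at least $e^{-\nu}(n^2-n_{\rm obs})$ and changes by at most $2Ke^\nu$. All splits into training and calibration sets are equally likely. Hence
$$\Gamma^{-1}\le\frac{\mu(D)}{\mu(B)}\le\Gamma,\qquad \Gamma=\exp\Big(\frac{2Ke^{2\nu}n_{\rm obs}}{n^2-n_{\rm obs}}\Big).$$
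The count in (a) now shows that, given $B$, each group is the test group with probability at most $\Gamma^2$ times its normalized $\gamma$-weight. The miscoverage probability is therefore at most $\Gamma^2\alpha$. ∎
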